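# Cellular Bijections for Automatic Projection Filters: A Parameter-Independent Number of Quadrature Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**—The automatic projection filter computes the cumulant-generating function and the Fisher matrix of an exponential family by quadrature. We prove that, in any fixed dimension $d$, one bound on the number of nodes serves an entire polynomial family, however concentrated, multimodal or singular the density becomes. More generally, let $ae^{-V}$ be an integrable density with $a$ and $V$ semialgebraic of complexity at most $k$. We construct a positive rule with at most $k^{C(d)}\log^d(1/\varepsilon)$ nodes that integrates every integrable polynomial $q$ of degree at most $k$ with error at most $\varepsilon$ times the integral of $|q|$. In exact real arithmetic with exponentials, logarithms and root finding, the construction takes a number of operations polynomial in $k$ and $\log(1/\varepsilon)$. Neither bound depends on the coefficients. The rule stays accurate under small exponential tilts, and for this property the order $\log^d(1/\varepsilon)$ is optimal. For polynomial filtering models, wherever the required moments exist, the Fisher matrix has relative error $O(\varepsilon)$ in every direction, and the error in the filter's drift is at most $2\varepsilon$ times the projection residual. Gaussian-based bijections admit no such uniform guarantee, even for the quartic family on the line.

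**Index Terms**—projection filter, adaptive bijection, positive quadrature, exponential family, semialgebraic geometry

## I. Introduction

The projection filter [1], [2] replaces the conditional density of a nonlinear filtering problem by a member $p_\theta$ of a finite-dimensional family. For an exponential family, each step requires the cumulant-generating function, the Fisher matrix and some further expectations. The automatic projection filter [3] obtains them by quadrature, after a bijection has carried the nodes into the state space. Emzir et al. [4] showed that a static bijection loses a density that drifts, spreads or contracts, and they let the nodes follow a moment-matched Gaussian instead. Integration error remains a cause of failure in later versions of the filter [5].

The question behind [4] is whether a fixed number of well-placed nodes can serve the whole family. The parameter is driven by the data, so it cannot be confined to a compact set in advance. To our knowledge, no earlier result answers this question. Laplace-based integration is robust as a density concentrates at one nondegenerate mode [6], and Laplace mixtures give robust Monte Carlo methods for finitely many modes [7]. Methods based on differential equations reach high precision for a given integral [8], [9], without cost bounds that are uniform in its coefficients. Tchakaloff's theorem [10] guarantees exact positive rules, but it does not say how to find them when the moments are unknown.

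We answer the question affirmatively in every fixed dimension $d$. For a finite measure $\nu=ae^{-V}dx$ with semialgebraic data of complexity at most $k$, we construct a positive measure $\hat\nu$ with at most $k^{C(d)}\log^d(1/\varepsilon)$ atoms such that
$$|\hat\nu(q)-\nu(q)|\le\varepsilon\,\nu(|q|)$$
for all integrable polynomials $q$ of degree at most $k$ (see Theorem 1). No convexity, nondegeneracy or bound on the coefficients is assumed. The same nodes remain accurate under small exponential tilts, and this is impossible with $o(\log^d(1/\varepsilon))$ nodes (see Proposition 5). For polynomial models, quadrature then adds only a prescribed fraction to the local error that the projection itself commits, wherever that error is defined (see Theorem 2).

The construction replaces the single Gaussian-based bijection by several bijections defined on polyhedra. This geometric step (Proposition 2) is a variant of the complex cellular parametrization theorem of Binyamini and Novikov [11], which is related to the preparation theorem of Parusiński and of Lion and Rolin [12], [13]. The monomialization lemma and the clustering of roots are ideas from [11]. We give a full proof because integration needs disjoint cells with flat walls. Deriving Bernstein-type inequalities from valency goes back to [14], and our one-dimensional rule combines graded Gauss quadrature [15] with Carathéodory's reduction. The new steps locate the mass of all the measures $|q|\,d\nu$ at once, in a bounded number of ranges of $V$ (Proposition 3), and bound the relative quadrature error on polyhedra of arbitrary size (Proposition 4).

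Section II recalls the filter and fixes the setting. Section III contains the construction and the proofs. Section IV discusses examples, and Section V concludes.

## II. Automatic Projection Filter

Consider the model
$$dx_t=f(x_t)\,dt+\varrho(x_t)\,dW_t,\qquad dy_t=h(x_t)\,dt+d\tilde W_t,$$
where $x_t\in\mathbb R^d$, the processes $W,\tilde W$ are independent standard Wiener processes, and $f,h,\varrho\varrho^\top$ are polynomial. Let $c=(c_1,\dots,c_m)$ be polynomials such that $1,c_1,\dots,c_m$ are linearly independent. Put
$$p_\theta=\exp(c^\top\theta-\psi(\theta)),\qquad \psi(\theta)=\log\int e^{c^\top\theta}dx,\qquad\Theta=\{\theta:\psi(\theta)<\infty\}.$$
When they exist, $\eta=\mathbb E_\theta[c]$ is the mean of the statistics and $g=\operatorname{Cov}_\theta(c)$ is the Fisher matrix. For $F\in L^2(p_\theta)$, define
$$\Gamma_\theta(F)=g^{-1}\operatorname{Cov}_\theta(c,F),\qquad \operatorname{res}_\theta(F)^2=\operatorname{Var}_\theta\big(F-c^\top\Gamma_\theta(F)\big).$$
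With $\mathcal L^*$ the forward Kolmogorov operator, the projection filter [2] is
$$d\theta_t=\Gamma_{\theta_t}(F_{\theta_t})\,dt+\sum_l\Gamma_{\theta_t}(h_l)\circ dy_{t,l},\qquad F_\theta=\frac{\mathcal L^*p_\theta}{p_\theta}-\frac12|h|^2.\tag{1}$$
An integration by parts gives the form used in [4]. The function $F_\theta$ is a polynomial whose degree is bounded independently of $\theta$. The residual measures the part of a vector field that the projection discards.

A quadrature rule replaces $e^{c^\top\theta}dx$ by a discrete measure $\hat\nu$. We write $\hat\psi=\log\hat\nu(1)$, and we denote by $\hat g$ and $\hat\Gamma_\theta$ the above quantities computed under $\hat\nu/\hat\nu(1)$.

We treat a larger class of densities. A set has *complexity* at most $k$ if it is defined by a quantifier-free formula with at most $k$ polynomial equations and inequalities, each of degree at most $k$. The complexity of a function is that of its graph. The coefficients are arbitrary real numbers.

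**Assumption 1.** *The set $X\subset\mathbb R^d$ and the functions $V:X\to\mathbb R$ and $a:X\to(0,\infty)$ have complexity at most $k$, where $k\ge2$. The measure $\nu=ae^{-V}dx$ on $X$ satisfies $0<\nu(X)<\infty$.*

Throughout, $C$ denotes a constant that depends only on $d$ and may change at each occurrence. Parameters such as $k$ and $P$ are at least $2$, so $k^C$ and $P^C$ absorb constant factors. An *operation* is an exact real arithmetic operation, a comparison, an exponential, a logarithm, or the extraction of the real roots of a univariate polynomial.

We use three standard facts [16, Chs. 5, 11, 14]. In a bounded number of variables, each construction takes $k^C$ operations.

- **(S1)** A set defined by a first-order formula with at most $k$ atoms of degree at most $k$ has complexity at most $k^C$. Thus complexity stays polynomial under a bounded number of algebraic operations, compositions and differentiations.
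- **(S2)** Any $k$ sets of complexity at most $k$ have a common cylindrical decomposition into at most $k^C$ cells of complexity at most $k^C$.
- **(S3)** Off the zeros of a nonzero polynomial of degree at most $k^C$, a function $F$ of complexity at most $k$ is continuous and satisfies $\Lambda(x,F(x))=0$, where $\Lambda\neq0$ is a squarefree polynomial of degree at most $k^C$.

## III. Uniformly Accurate Bijections

We first explain why better Gaussian parameters cannot solve the problem.

### A. Challenges of Gaussian-based bijections

For $d=1$, both bijections of [4] produce an affine image of a fixed set of nodes. The next proposition covers every way of choosing the affine map.

**Proposition 1.** *Let $c=(x,x^2,x^3,x^4)$ and $p_\theta\propto\exp(-\lambda(x^2-1)^2)$. Fix distinct reals $t_1,\dots,t_N$, with $N\ge2$, and positive $\omega_1,\dots,\omega_N$. Use the nodes $x_i=\mu+\sigma t_i$ and the weights $\sigma\omega_ie^{c(x_i)^\top\theta}$. Then*
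$$\lim_{\lambda\to\infty}\ \sup_{\mu\in\mathbb R,\ \sigma>0}\ \min_{v\ne0}\ e^{\hat\psi-\psi}\,\frac{v^\top\hat gv}{v^\top gv}=0.$$

*Proof.* Constants in this proof may depend on the $t_i$ and $\omega_i$. Rescale both measures so that $\nu=e^{-V}dx$ with $V=\lambda(x^2-1)^2$. It suffices to find $q$ of degree one or two for which $\hat\nu(q^2)/\min_{t}\nu((q-t)^2)$ tends to zero uniformly.

Suppose that the nodes lie in an interval of length one. Then $\sigma=O(1)$, and all nodes are at distance at least $1/2$ from one of the modes, say $-1$. Take $q=x-1$. At the nodes $V\ge\lambda q^2/4$, so $\hat\nu(q^2)=O(\lambda^{-1})$. The denominator is at least of order $\lambda^{-1/2}$.

Otherwise, half the smallest gap between nodes is a number $\delta$ that is proportional to $\sigma$ and bounded below. Let $x_\pm$ be the node in $(\pm1-\delta,\pm1+\delta)$, or $\pm1$ if there is none. Take $q=(x-x_+)(x-x_-)$. A node at which $q\ne0$ has distance $D\ge\delta$ from $\{\pm1\}$ and contributes $O(D^5e^{-\lambda D^2})$. Hence $\hat\nu(q^2)$ is exponentially small. Since $q-t$ is a monic quadratic, the interval $[1,1+\lambda^{-1/2}]$ contributes at least a constant times $\lambda^{-5/2}$ to the denominator. ∎

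Thus $\hat\psi$ and $\hat g$ cannot both be uniformly accurate. We need bijections that follow the geometry of $V$.

### B. Algebraic functions on towers

A *tower* is a convex polyhedron
$$\Pi=\{s\in\mathbb R^d:\ A_j(s_1,\dots,s_{j-1})<s_j<B_j(s_1,\dots,s_{j-1}),\ j=1,\dots,d\}.$$
Each wall $A_j,B_j$ is affine or infinite, and $B_j-A_j\ge1$ wherever the first $j-1$ conditions hold. Each index is marked *long* or *short*. For a short index, $A_j=0$, $B_j=1$, and no wall depends on $s_j$. Thus $\Pi$ is the product of a polyhedron $\Pi_{\rm long}$ and a unit cube.

A rational number has *height* at most $P$ if its numerator and denominator are at most $P$ in absolute value. The tower has *order* $P$ if the slopes of its walls are rationals of height at most $P$. The constant terms of the walls are unrestricted.

For $H\ge8$, let $\Pi^H$ be the convex complex domain with coordinates $z_j$ at long indices and $w_j$ at short indices, defined by
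$$\operatorname{dist}_\infty(\operatorname{Re}z_{\rm long},\Pi_{\rm long})<H,\qquad |w_j|<H.$$
Putting $w_j=e^{z_j}$, we regard functions on $\Pi^H$ as functions of $z$. They are then defined on the tube
$$T(\Pi)=\{z\in\mathbb C^d:\operatorname{dist}_\infty(\operatorname{Re}z,\Pi)<1\}.$$

A function $G$ has *degree* at most $P$ if $\Lambda(e^{z_1},\dots,e^{z_d},G(z))=0$ for a nonzero polynomial $\Lambda$ of degree at most $P$. A function of one variable is *$p$-valent* if it is constant or takes no value at more than $p$ points.

**Lemma 1.** *Let $G$ be holomorphic and of degree at most $P$ on $\Omega=B+\mathrm i\mathbb R^d$, where $B$ is open and convex.*

1. *In each variable $z_j$, $G$ has a period $2\pi\mathrm i r_j$ with $r_j\in\{1,\dots,P\}$.*
2. *For $v\in[-1,1]^d$ and $M\ge1$, the function $t\mapsto G(z+tv)$ is $P^CM$-valent on $\{t:z+tv\in\Omega,\ |\operatorname{Im}t|<M\}$.*

*Proof.* The translates of $G$ by $0,2\pi\mathrm i,\dots,2\pi\mathrm iP$ in $z_j$ are roots of one polynomial of degree at most $P$ over the field of meromorphic functions on $\Omega$. Two of them coincide, which proves part 1.

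For part 2, recall that a nonzero sum of $n$ exponentials $e^{\beta t}$ with real $\beta\in[-P,P]$ has at most $n+2PM/\pi$ zeros in $|\operatorname{Im}t|\le M$ [17, Part III, Problem 206.2]. Suppose that our function is nonconstant and takes a value $y$ at $p$ points. By Rouché's theorem, at least $p$ such points persist under small changes of $(z,y)$. We may therefore assume $\Lambda(e^z,y)\ne0$. These points are zeros of $\Lambda(e^{z+tv},y)$, which is a nonzero sum of the above kind with $n\le(P+1)^d$. ∎

**Lemma 2.** *Let $\gamma$ be holomorphic and $p$-valent on a plane domain, where $p\ge1$ is an integer.*

1. *If $\gamma$ is defined and zero-free on the disc of radius $r$ about $t$, then $|\gamma'(t)/\gamma(t)|\le Cp/r$.*
2. *Let $Y\supset[0,1]$ be a closed axis-parallel rectangle, possibly degenerate, with sides at most $M$. If $\gamma$ is defined on the $2$-neighborhood of $Y$ in the maximum norm, then*
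$$\max_Y|\gamma|\le e^{Cp^2M}\int_0^1|\gamma|.$$

*Proof.* The image of the disc under $\log\gamma$ contains no disc of radius greater than $\pi p$, since such a disc contains $p+1$ points congruent modulo $2\pi\mathrm i$. By Bloch's theorem, it contains a disc of radius $r|\gamma'(t)/\gamma(t)|/C$. This proves part 1.

For part 2, assume that $\gamma$ is nonconstant and put $r=1/(4p)$. There are at most $p$ zeros. We can therefore enlarge $Y$ by a margin in $(0,1]$ so that its boundary stays at distance at least $r$ from them. Likewise, for $x$ in a subset of $(0,1)$ of measure at least $1/2$, the vertical line through $x$ stays at distance at least $r$ from them.

Travel from such an $x$ vertically to the boundary, and then along the boundary to a maximum point of $|\gamma|$. The path has length at most $CM$, and $|\gamma'/\gamma|\le Cp^2$ on it. Hence $\max_Y|\gamma|\le e^{Cp^2M}|\gamma(x)|$. Integrate over $x$. ∎

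In particular, a zero-free holomorphic $G$ of degree at most $P$ on $T(\Pi)$ satisfies
$$|\nabla\log G(z)|\le P^C\quad\text{when }\operatorname{dist}_\infty(\operatorname{Re}z,\Pi)\le\tfrac12.\tag{2}$$

Call a real function on $\Pi$ *$H$-monomial* if it is zero or has the form $\kappa e^{\alpha\cdot s}U(s)$. Here $\kappa\ne0$ is real, $\alpha\in\mathbb Q^d$ vanishes at the short indices, and $U$ extends holomorphically to $\Pi^H$ with $|U-1|\le1/H$. The next lemma is a version of the monomialization lemma of [11].

**Lemma 3.** *Let $G$ be real on $\Pi$, and holomorphic, zero-free and of degree at most $P$ on $\Pi^{H_1}$. If $H_1\ge(PH)^C$, then $G$ is $H$-monomial with an exponent of height at most $P^C$. One may require $U=1$ at any chosen point of $\Pi$.*

*Proof.* The function $\log G$ is holomorphic on the convex domain $\Pi^{H_1}$. Let $B$ consist of the $x\in\mathbb R^d$ with $\operatorname{dist}_\infty(x_{\rm long},\Pi_{\rm long})<H_1-1$ and with $x_j<\log H_1-1$ at short indices. Lemmas 1 and 2 give $|\partial_j\log G|\le P^C$ for $\operatorname{Re}z\in B$.

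Take the periods of Lemma 1, with $r_j=1$ at short indices. Over a period, $\log G$ changes by $2\pi\mathrm in_j$ with $n_j\in\mathbb Z$. Put $\alpha_j=n_j/r_j$. Then $|\alpha_j|\le P^C$, and $\alpha_j=0$ at short indices. Expand
$$\log G-\alpha\cdot z=\sum_\beta\gamma_\beta e^{\beta\cdot z},\qquad\beta_j\in r_j^{-1}\mathbb Z,$$
where $\beta_j\ge0$ at short indices. The Fourier coefficients of the functions $\partial_j\log G$ show that $|\gamma_\beta|e^{\beta\cdot x}\le P^C$ for $\beta\ne0$ and $x\in B$.

Given $z$ in $\Pi^H$, shift $\operatorname{Re}z_j$ by $(H_1-H-1)\operatorname{sign}\beta_j$ at long indices and by $\log(H_1/(eH))$ at short indices. The resulting point lies in $B$, so
$$|\gamma_\beta e^{\beta\cdot z}|\le P^C\vartheta^{\sum_jr_j|\beta_j|},\qquad\vartheta=\max\{e^{-(H_1-H-1)/P},\ eH/H_1\}.$$
For $H_1\ge(PH)^C$, the sum over $\beta\ne0$ is at most $1/(4H)$. Subtract its value at the chosen point and exponentiate to obtain $U$. ∎

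For a tower of order $P$, put
$$\rho=\frac1{4dP},\qquad G^*(s)=\sup\{|G(z)|:|\operatorname{Re}z-s|_\infty\le\rho\}.$$
The next lemma is the source of our relative error bounds.

**Lemma 4.** *Let $\Pi$ have order $P$. For each $s\in\Pi$ there is a cube $S(s)\subset\Pi\cap(s+[-\rho,\rho]^d)$, of side at least $P^{-C}$, such that every holomorphic $G$ of degree at most $P$ on $T(\Pi)$ satisfies*
$$G^*(s)\le\frac{e^{P^C}}{|S(s)|}\int_{S(s)}|G|.$$

*Proof.* Successively choose $s'_j$ as the point of $[A_j(s')+\frac12,\ B_j(s')-\frac12]$ nearest to $s_j$. Then $|s'-s|_\infty\le P^C$, and the cube of half-side $\rho$ about $s'$ lies in $\Pi$. Contract this cube toward $s$ by a factor $P^{-C}$. By convexity, the result $S(s)$ lies in $\Pi$.

By periodicity, the supremum defining $G^*(s)$ may be restricted to $|\operatorname{Im}z_j|\le\pi P$. Apply part 2 of Lemma 2 in each variable in turn, with the side of $S(s)$ as the unit of length. The rescaled rectangles have sides at most $P^C$, and their $2$-neighborhoods stay in $T(\Pi)$. The valency is at most $P^C$ by Lemma 1. ∎

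### C. Cellular bijections

A *cellular bijection of order $P$* is a real-analytic diffeomorphism $\phi$ from a tower $\Pi$ of order $P$ onto an open subset of $\mathbb R^d$, with the following properties:

- $\phi_j$ depends only on $s_1,\dots,s_j$, and $\phi_1=\zeta+\sigma e^{s_1}$ for constants $\zeta$ and $\sigma\neq0$;
- the map $w\mapsto\phi(\log w_1,\dots,\log w_d)$ has complexity at most $P$.

We call $\phi$ *$H$-regular* if it extends holomorphically to $\Pi^H$ and $\det D\phi$ has no zero on $T(\Pi)$.

**Proposition 2.** *Let $X\subset\mathbb R^d$ and $F_1,\dots,F_k:X\to\mathbb R$ have complexity at most $k$, and let $H\ge8$. Up to a null set, $X$ is the disjoint union of the images of at most $(kH)^C$ cellular bijections $\phi$ that are $H$-regular and of order $k^C$. Each $F_j\circ\phi$ is $H$-monomial with an exponent of height at most $k^C$. These data can be computed in $(kH)^C$ operations.*

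It is essential that the order and the heights do not depend on $H$.

*Proof.* We use induction on $d$. The case $d=0$ is trivial.

*Step 1: Reduction to one polynomial.* Take the equations $\Lambda_j(x,F_j)=0$ from (S3). Choose a polynomial $\Delta\ne0$ of degree at most $k^C$ that depends on $x_d$ and vanishes on $\partial X$ and on the exceptional sets in (S3). Require also that it be divisible by the leading coefficient, the lowest nonzero coefficient and the discriminant of each $\Lambda_j(x,\cdot)$.

It suffices to prove the following claim for all $H$ larger than a constant.

> Up to a null set, $\mathbb R^d$ is partitioned by the images of at most $(kH)^C$ cellular bijections that are $H$-regular, have order $k^C$, and satisfy $\Delta\circ\phi\ne0$ on $\Pi^H$.

Indeed, apply the claim with $H_1=(kH)^C$. Each image is connected, so it lies inside or outside $X$. On the simply connected domain $\Pi^{H_1}$, the roots of $\Lambda_j(\phi,\cdot)$ are distinct holomorphic functions, each identically zero or zero-free. If the image lies in $X$, the continuous function $F_j\circ\phi$ is one of these roots. Its degree is at most $k^C$ by (S1) and (S3), so Lemma 3 applies.

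To compute the exponent, first enlarge $H$ by a factor $k^C$. Then take difference quotients of $\log|F_j\circ\phi|$ across a cube from Lemma 4 and round them to the nearest rationals of admissible height. One value of the function then gives $\kappa$.

*Step 2: The base.* Write $x=(x',x_d)$ and
$$\Delta=\Delta_0(x')\prod_j\big(x_d-\xi_j(x')-\mathrm i\upsilon_j(x')\big),$$
with $\xi_j,\upsilon_j$ real. By (S1) and (S2), $\mathbb R^{d-1}$ splits, up to a null set, into $k^C$ cells on which $\Delta_0\ne0$ and the $\xi_j,\upsilon_j$ have complexity at most $k^C$. We may assume that all $\xi_j-\xi_l$ and $\upsilon_j$ have constant sign, possibly zero, on each cell. Call the nonzero functions among $|\xi_j-\xi_l|/2$ and $|\upsilon_j|$ the *scales* $b_1,b_2,\dots$.

For an integer $P=k^C$ specified below, put
$$L=(P+3)H,\qquad\delta=(HP)^{-2}.$$
The points of $\delta\mathbb Z\cap[-5L,5L]$ divide the line into half-open intervals. Subdivide each cell according to the interval that contains each $\log(b_i/b_j)$. By (S2), there are at most $(kH)^C$ nonempty pieces. Each piece needs only two inequalities per pair of scales, so its complexity is at most $k^C$ regardless of $L$ and $\delta$.

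On each piece, apply the induction hypothesis to $\Delta_0$, the $\xi_j$ and the scales, with $8/\delta$ in place of $H$. Choose $P$ to bound the resulting orders and the heights and $\ell^1$-norms of the exponents. These bounds do not involve $L$ or $\delta$, so the choice is not circular.

Fix a resulting bijection $\phi'$ on a tower $\Pi'$, and regard all base functions as functions on $\Pi'$. Then
$$b_i=e^{\lambda_i}U_i,\qquad\lambda_i\text{ affine},\qquad|U_i-1|\le\delta/8.$$
For each pair of scales, we claim that
$$\lambda_i-\lambda_j\text{ is constant,}\quad\text{or}\quad|\lambda_i-\lambda_j|\ge4L\text{ on }\Pi'.\tag{3}$$
If $\log(b_i/b_j)$ lies in an unbounded interval of the subdivision, the second alternative holds. Otherwise, $\lambda_i-\lambda_j$ oscillates by at most $2\delta<P^{-2}$. A nonzero slope of this function has modulus at least $P^{-2}$, and the last variable on which it depends ranges over an interval of length at least one. Hence the function is constant. In that case we call $\lambda_i$ and $\lambda_j$ *parallel*.

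*Step 3: The fibers.* Cut the $x_d$-line at the $\xi_j$ and at the midpoints between consecutive distinct ones. Each piece has the form $x_d=\xi\pm y$ with $0<y<b$. Here $\xi$ is the nearest of the $\xi_j$, and $b$ is a scale or $\infty$. Consequently, at real points,
$$|x_d-\xi_j-\mathrm i\upsilon_j|\ge\tfrac12\max\{y,\ |\xi-\xi_j|,\ |\upsilon_j|\}.\tag{4}$$

On the $\log y$ axis, take the union of the intervals $[\lambda_i-L,\lambda_i+L]$ and fill every gap shorter than one. Call the components *blocks*. By (3), the $\lambda_i$ in one block are parallel, each block has a constant length at most $k^CL$, and the order of the blocks is constant over $\Pi'$.

Each remaining gap has affine or infinite ends and length at least one. On every gap below $\log b$, introduce a long coordinate by $y=e^{s_d}$.

Divide every block below $\log b$ into equal intervals of length between $\delta/2$ and $\delta$. If $b=b_i$, divide the block containing $\log b$ in this way up to $\lambda_i-\delta$, and add the last interval $(\lambda_i-\delta,\log b)$. Each of these intervals corresponds to $y_0<y<y_0(1+\tau)$, where $\log y_0$ is affine and parallel to the block. Either $\tau$ is constant or $\tau=e^\delta U_i-1$. In both cases $0<|\tau|\le2\delta$ on $(\Pi')^H$. Introduce a short coordinate by
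$$y=y_0\Big(1+\tau\,\frac{e^{s_d}-1}{e-1}\Big),\qquad0<s_d<1.$$
Then $|y/y_0-1|\le1/H$ on $\Pi^H$.

The maps $\phi=(\phi',\xi\pm y)$ are cellular bijections of order $k^C$, because $L$ and $\delta$ enter only through coefficients. They are holomorphic on $\Pi^H$, and $\partial y/\partial z_d$ has no zero on $T(\Pi)$. There are at most $(kH)^C$ of them, and their images partition $\mathbb R^d$ up to a null set.

*Step 4: Absence of complex zeros.* Consider the quotient of any two of the functions $y,b_1,b_2,\dots$. Throughout $\Pi^H$, it has modulus at most $1/H$, or has modulus at least $H$, or equals a positive constant times $1+O(1/H)$.

To check this, note that passing from a point of $\Pi^H$ to a corresponding real point changes each $\operatorname{Re}\lambda_i$ by at most $PH$. The absolute value of the logarithm of the modulus of the quotient is therefore at least

- $4L-2PH-1$ for two nonparallel scales;
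- $L-(P+1)H-1$ for a long $y$ and any scale;
- $3L-2PH-2$ for a short $y$ and a scale not parallel to its block.

Each of these numbers exceeds $H$. All remaining pairs are parallel and give the third alternative.

Now $x_d-\xi_j-\mathrm i\upsilon_j=(\xi-\xi_j)\pm y-\mathrm i\upsilon_j$ is a sum of at most three nonzero terms. Each is one of the above functions times a constant of modulus $1$ or $2$. Divide the sum by the term of largest modulus at a fixed real point. The second alternative is then excluded for the other terms, so the normalized sum varies by $O(1/H)$ on $\Pi^H$. By (4), its modulus at the real point is at least $1/2$. Hence it has no zero for large $H$. Since $\Delta_0\circ\phi'$ is a nonzero monomial, the claim follows.

Apart from the recursive calls, the construction uses (S1)–(S3) on at most $(kH)^C$ inputs of size at most $(kH)^C$. This gives the operation count. ∎

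### D. Locating the mass

The mass of $\nu$ need not lie near the minimum of $V$, since a higher well can be much wider. The mass of $|q|\,d\nu$ can lie elsewhere again. Nevertheless, a bounded number of ranges of $V$ serves all $q$.

**Proposition 3.** *Under Assumption 1, one can compute in $k^C$ operations at most $k^C$ real numbers $\ell_j$ with the following property. For $R\ge3$, let*
$$X_R=\Big\{x\in X:V(x)\in\bigcup_j[\ell_j,\ell_j+R]\Big\}.$$
*Then every polynomial $q$ of degree at most $k$ satisfies*
$$\int_{X\setminus X_R}|q|\,d\nu\le e^{k^C-R/2}\,\nu(|q|).$$

*Proof.* We make the value of the potential into a coordinate. Let
$$\tilde X=\{(t,x):x\in X,\ V(x)<t<V(x)+1\}.$$
Integrating $|q|ae^{-t}$ over the part of $\tilde X$ above a set $X'$ gives $(1-e^{-1})\int_{X'}|q|\,d\nu$.

Apply Proposition 2 in dimension $d+1$ to $\tilde X$ and $a$, with $H=8$. On each tower, $t=\zeta+\sigma e^{s_1}$ and the integrand becomes $|G|e^{-t}$, where
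$$G=((qa)\circ\phi)\det D\phi.$$
This function is holomorphic on $T(\Pi)$. Let $P=k^C$ bound its degree and the order of $\phi$.

Let $I$ be the interval of admissible $s_1$ with $|t-\zeta|>1$. If $I$ is nonempty, let $\ell=\inf_It$. We show that $\ell$ is finite and that
$$\int_{\Pi\cap\{s_1\in I,\ t>\ell+R-1\}}|G|e^{-t}\le e^{P^C-R/2}\int_\Pi|G|e^{-t}.\tag{5}$$
The levels $\zeta-2$ and $\ell-1$, collected over all towers, then suffice. Indeed, if $x\notin X_R$, a point of a tower above $x$ satisfies $|t-\zeta|>1$. Hence $V(x)>t-1\ge\ell-1$, which forces $t>V(x)>\ell+R-1$.

To prove (5), we fill the tower with straight lines. For $j\ge2$, write $s_j=A_j+u_j(B_j-A_j)$ if both walls are finite. Otherwise, let $u_j$ be $s_j$ minus the finite wall, or $s_j$ itself if there is none. In the coordinates $(s_1,u)$, the tower is a product of intervals. For fixed $u$, the point $s$ is an affine function of $s_1$ with velocity at most $P^C$.

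The Jacobian $J$ of this substitution is the product of the finite widths $B_j-A_j$, $j\ge2$. Each width is at least one, so $\log J$ is $P^C$-Lipschitz in $s_1$. Let $\gamma(s_1)$ be the restriction of $G$ to one line. It suffices to prove (5) on each line, with the weight $|\gamma|J$.

For $q=1$, the function $\log(|\gamma|J)$ is Lipschitz by (2). If $\ell=-\infty$, then $e^{-t}$ grows doubly exponentially on every line, contrary to $\nu(X)<\infty$. Thus $\ell$ is the value of $t$ at a finite endpoint $s_*$ of $I$.

For general $q$, Lemma 1 and part 2 of Lemma 2, with $Y=[0,2]$, give
$$\Big|\int_x^{x+2l}|\gamma|\Big|\le e^{P^C}\Big|\int_x^{x+l}|\gamma|\Big|\qquad(x\in\bar I,\ |l|\le l_0),\tag{6}$$
where $l_0=P^{-C}$.

For integers $j\ge1$, put $I_j=\{s_1\in I:t<\ell+j\}$. If $I_1=I$, the left side of (5) vanishes, so assume otherwise. With $y=|\sigma|e^{s_1}>1$ and $y_*=|\sigma|e^{s_*}\ge1$, we have $t-\ell=|y-y_*|$. Hence, on $I_j$,
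$$|s_1-s_*|\le\log\big(1+j/\min(y,y_*)\big)\le\log(1+j).$$
This also gives $\min(y,y_*)\ge y_*/(1+j)$. Therefore
$$|I_j|\le\log(1+j),\qquad|I_j|\le\frac{j(1+j)}{y_*},\qquad|I_1|\ge\frac1{2y_*}.$$

Starting from $I_1$, repeatedly extend the interval by the smaller of its own length and $l_0$. It covers $I_j$ after at most $P^C\log(1+j)$ steps. By (6) and the Lipschitz bound on $\log J$,
$$\int_{I_j}|\gamma|J\le(1+j)^{P^C}\int_{I_1}|\gamma|J.$$
Finally, $e^{-t}\le e^{1-\ell-j}$ on $I_j\setminus I_{j-1}$, whereas $e^{-t}\ge e^{-\ell-1}$ on $I_1$. Since
$$\sum_{j>R-1}(1+j)^{P^C}e^{2-j}\le e^{P^C-R/2},$$
inequality (5) follows. ∎

### E. Quadrature on a tower

Fix integers $n>d$ and $D\ge2$. On an interval $I$ of length at least one, define a rule in three steps.

1. From each finite endpoint, mark the points at distances $1,2,4,\dots$, up to the first power of two that is at least $n$. If $I$ is bounded, discard marks beyond the midpoint and mark the midpoint.
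2. Use the $n$-point Gauss–Legendre rule on each bounded panel, and omit any unbounded panel.
3. Reduce the rule while preserving its values on all $s^je^{\mu s}$, where $0\le j\le d$, $|\mu|\le n$, and $\mu$ is rational with denominator at most $2D$.

The last step is Carathéodory's reduction. While there are more nodes than constraints, move the weights along a null vector of the constraints until one weight vanishes, and delete that node. The resulting rule $Q_I$ is positive and has at most $CD^2n$ nodes.

**Lemma 5.** *Let $\chi=\sum_j\pi_j(s)e^{\mu_js}$ be integrable on $I$. Suppose that there are at most $2^d$ terms, that the $\pi_j$ are polynomials of degree at most $d$, and that the $\mu_j$ are distinct rationals with denominators at most $D$ and $|\mu_j|\le M$, where $M\ge2$. Then*
$$\Big|Q_I\chi-\int_I\chi\Big|\le(DM)^C\,\vartheta\int_I|\chi|,\qquad\vartheta=\begin{cases}e^{-n/(2D)},&M\le n,\\1,&M>n.\end{cases}$$

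*Proof.* We first separate the terms. Divide $I$ into intervals of length between $1/(2M)$ and $1/M$, and rescale each to $(0,1)$. There $\chi$ solves a monic linear differential equation of bounded order with bounded constant coefficients. Compactness of the set of coefficients and normalized initial values gives $\|\chi'\|_{L^1(I)}\le CM\|\chi\|_{L^1(I)}$. This inequality can be iterated.

Put
$$L_j(x)=\prod_{l\ne j}\frac{x-\mu_l}{\mu_j-\mu_l},\qquad E_j=1-(1-L_j^{d+1})^{d+1}.$$
Then $E_j-1$ is divisible by $(x-\mu_j)^{d+1}$, and $E_j$ is divisible by $(x-\mu_l)^{d+1}$ for $l\ne j$. Hence $E_j(d/ds)\chi=\pi_je^{\mu_js}$. Since $|\mu_j-\mu_l|\ge D^{-2}$, every term has $L^1$-norm at most $(DM)^C\|\chi\|_{L^1(I)}$. It therefore suffices to treat one nonzero term.

If its exponent is zero, then $I$ is bounded and the rule is exact. Otherwise, translate and reflect so that $I=(0,T)$, with $T\le\infty$, and the term is $\pi(s)e^{-\mu s}$ with $\mu\ge1/D$. Normalize the largest coefficient of $\pi$ to have modulus one. The interval $(0,1/M)$ shows that the $L^1$-norm is at least $M^{-C}$. Moreover,
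$$|\pi(s)|e^{-\mu s}\le D^Ce^{-s/(2D)}.\tag{7}$$
Each Gauss rule underestimates the integral of $e^{-s/(2D)}$, because the even derivatives of this function are positive. The reduction preserves the value on this function. Thus the absolute error is at most $D^C$, which settles the case $M>n$.

If $M\le n$, the reduction does not change the value on our term. By (7), panels starting at or beyond $n$ contribute an error of at most $D^Ce^{-n/(2D)}$. Every other panel is either $[0,l]$ with $l\le1$, or $[x,x+l]$ with $l\le x<n$. On the disc of radius $3l/2$ about its midpoint, we have $\operatorname{Re}s\ge-1$, so the term is at most $Cn^de^n$ in modulus. Its Taylor polynomial of degree $2n-1$ therefore has error at most $Cn^de^n9^{-n}$ on the panel. These panels have total length at most $2n$, so their total error is at most $Ce^{-n}$. ∎

On a tower of order $P$, let $Q_n$ be the iterated rule obtained from the rules $Q_I$, with a sufficiently large $D=P^C$. That is, use $Q_I$ for $s_1$, then for $s_2$ in the fiber above each node, and so on. This rule is positive, has at most $P^Cn^d$ nodes, and takes $(Pn)^C$ operations to construct.

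**Proposition 4.** *Let $\Pi$ have order $P$. Let $G$ be holomorphic on $T(\Pi)$, with periods $2\pi\mathrm ir_j$ for integers $1\le r_j\le P$, and suppose that $\int_\Pi G^*<\infty$. Then*
$$\Big|Q_nG-\int_\Pi G\Big|\le P^Ce^{-n/P^C}\int_\Pi G^*.$$

*Proof.* Expand $G=\sum_\beta\gamma_\beta e^{\beta\cdot z}$ with $\beta_j\in r_j^{-1}\mathbb Z$. Computing the coefficient at $\operatorname{Re}z=s+\rho\operatorname{sign}\beta$ gives
$$|\gamma_\beta|e^{\beta\cdot s}\le G^*(s)e^{-\rho|\beta|_1}.\tag{8}$$

Fix $\beta$ with $\gamma_\beta\ne0$. Put $\chi_d=e^{\beta\cdot s}$ and $\chi_{j-1}=\int_{A_j}^{B_j}\chi_j\,ds_j$. By (8), $\chi_0<\infty$. By downward induction, $\chi_j$ is positive and is a sum of at most $2^{d-j}$ exponentials multiplied by polynomials of degree at most $d-j$. The exponents have denominators at most $D$ and size at most $M=P^C(1+|\beta|_1)$.

An infinite wall causes no divergence in this induction. The coefficients of the nondecaying terms in $s_j$ are analytic in the earlier variables. They vanish almost everywhere by Fubini's theorem, and hence everywhere.

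Lemma 5 now shows that, on every fiber, the rule applied to $\chi_j$ gives $\chi_{j-1}$ with relative error at most $\epsilon_\beta=(DM)^C\vartheta$. By positivity,
$$|Q_ne^{\beta\cdot s}-\chi_0|\le\big((1+\epsilon_\beta)^d-1\big)\chi_0\le(DM)^C\vartheta\,\chi_0.$$
Multiply by $|\gamma_\beta|$, use (8), and sum over $\beta$. If $M\le n$, then $\vartheta=e^{-n/(2D)}$. If $M>n$, then $e^{-\rho|\beta|_1/2}\le2e^{-n/P^C}$. The remaining sum $\sum_\beta(DM)^Ce^{-\rho|\beta|_1/2}$ is at most $P^C$. ∎

### F. The main theorem and its optimality

**Theorem 1.** *Let Assumption 1 hold and let $0<\varepsilon\le1/2$. In $(k\log(1/\varepsilon))^C$ operations, one can compute nodes $x_i\in X$ and weights $w_i>0$, for $i=1,\dots,N$, with*
$$N\le k^C\log^d(1/\varepsilon),$$
*such that $\hat\nu=\sum_iw_i\delta_{x_i}$ has the following property. For every real polynomial $q$ of degree at most $k$,*
$$|\hat\nu(q)-\nu(q)|\le\varepsilon\,\nu(|q|),\tag{9}$$
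$$|\hat\nu(e^q)-\nu(e^q)|\le\varepsilon\,\nu(e^{K|q|}),\qquad K=e^{k^C},\tag{10}$$
*whenever the respective right side is finite. The constants $C$ depend only on $d$.*

*Proof.* Choose $R=k^C+4\log(1/\varepsilon)$ so that the factor in Proposition 3 is at most $\varepsilon^2/4$. Discarding $X\setminus X_R$ then uses at most half the error allowed in (9). The same holds for (10), because the Cauchy–Schwarz inequality gives
$$\int_{X\setminus X_R}e^q\,d\nu\le\frac\varepsilon2\,\nu(1)^{1/2}\,\nu(e^{2|q|})^{1/2}\le\frac\varepsilon2\,\nu(e^{K|q|}).$$

Split $X_R$ into disjoint sets $X_j\subset\{\ell_j\le V\le\ell_j+R\}$ by assigning each point to the first range that contains it. These sets have complexity at most $k^C$, since $R$ appears only as a coefficient. On $X_j$, apply Proposition 2 with $H=8$ to $a$ and to $v=(V-\ell_j)/R$. This gives at most $k^C$ bijections in all. On each tower, put
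$$\omega=(a\circ\phi)\,|\det D\phi|,\qquad W=\omega\,e^{-V\circ\phi}.$$
Both functions extend holomorphically to $T(\Pi)$, and $\omega$ has no zero there. Define
$$\hat\nu(F)=\sum_\phi Q_n\big((F\circ\phi)\,W\big).\tag{11}$$

Choose $P=k^C$ to bound the orders, the heights of the exponents, and the degrees of $\omega$ and of every $q\circ\phi$. By Lemma 1, we may also assume that $\phi$, $\omega$ and $v\circ\phi$ have common periods with all $r_j\le P$. The functions $q\circ\phi$, $e^{q\circ\phi}$ and $W$ share these periods.

The function $v\circ\phi$ is $8$-monomial and lies in $[0,1]$ on $\Pi$. Therefore $(v\circ\phi)^*\le\frac97e^{1/4}<2$. Together with (2) and the periodicity of $\omega$, this gives
$$W^*(s)\le e^{P^C+3R}\,W(s')\qquad(s'\in S(s)).\tag{12}$$

Let $K\ge2$ be the constant $e^{P^C}$ of Lemma 4. That lemma and Jensen's inequality give
$$(q\circ\phi)^*(s)\le\frac K{|S(s)|}\int_{S(s)}|q\circ\phi|,\qquad(e^{q\circ\phi})^*(s)\le\frac1{|S(s)|}\int_{S(s)}e^{K|q\circ\phi|}.$$
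Multiply these bounds by (12) and integrate over $s$. Since $|S(s)|\ge P^{-C}$ and $S(s)\subset\Pi\cap(s+[-\rho,\rho]^d)$, Fubini's theorem yields
$$\int_\Pi\big((q\circ\phi)W\big)^*\le e^{P^C+3R}\int_{\phi(\Pi)}|q|\,d\nu,$$
$$\int_\Pi\big(e^{q\circ\phi}W\big)^*\le e^{P^C+3R}\int_{\phi(\Pi)}e^{K|q|}\,d\nu.$$

Apply Proposition 4 and sum over the disjoint images. The errors on $X_R$ are at most $e^{P^C+3R-n/P^C}$ times the integrals on the right of (9) and (10). This factor is at most $\varepsilon/2$ for some $n\le k^C\log(1/\varepsilon)$. The bounds on $N$ and on the number of operations follow. ∎

For (9) alone, Tchakaloff's theorem gives a rule whose size does not depend on $\varepsilon$. The content of (9) is therefore that the rule is found at a cost independent of the coefficients. Inequality (10) says that the nodes may be kept fixed when the density is tilted, and it forces the stated order in $\varepsilon$.

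**Proposition 5.** *Let $\nu$ be the standard Gaussian measure on $\mathbb R^d$, and let $K\ge1$. Suppose that a signed measure $\hat\nu$ with $N\ge1$ atoms satisfies the inequality in (10) for all $q$ of degree at most two. Then $\log(1/\varepsilon)\le C'N^{1/d}$, where $C'$ depends only on $d$ and $K$.*

*Proof.* Put $n=\lfloor N^{1/d}\rfloor+1$ and $r=1/(8K)$. For $b$ in the grid $\{0,r/n,\dots,r(n-1)/n\}^d$, let $u_b=\exp(-\sum_jb_jx_j^2)$. Consider the $n^d\times n^d$ matrices
$$M=[\nu(u_bu_{b'})],\qquad\hat M=[\hat\nu(u_bu_{b'})].$$
By (10), their entries differ by at most $2^{d/2}\varepsilon$. Since $\hat M$ has rank at most $N<n^d$, we obtain $\lambda_{\min}(M)\le n^d2^{d/2}\varepsilon$.

The matrix $M$ is the $d$-fold tensor power of the matrix with entries
$$\frac1{\sqrt{2\pi}}\int_0^\infty e^{-(1/2+b+b')t}\,t^{-1/2}\,dt.$$
Because $t^{-1/2}\ge e^{-t/2}$, this matrix dominates, in the semidefinite order, $(2\pi)^{-1/2}$ times the Cauchy matrix $[1/(y_i+y_j)]$ with $y_i=\frac12+ri/n$. The diagonal entries of the inverse Cauchy matrix are
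$$2y_i\prod_{j\ne i}\Big(\frac{y_i+y_j}{y_i-y_j}\Big)^2\le2\Big(\frac{4e}r\Big)^{2(n-1)},$$
where we used $i!\,(n-1-i)!\ge(n/(2e))^{n-1}$. Bounding the largest eigenvalue of the inverse by its trace gives $\lambda_{\min}(M)\ge e^{-C'n}$. Since $n\le2N^{1/d}$, the claim follows. ∎

### G. Integrating the bijections in the automatic projection filter

Return to the model of Section II. Choose $k$ so that $c$, $h$ and all $F_\theta$ have degree at most $k/2$.

**Algorithm 1.** One filter step with tolerance $\varepsilon$.

1. Set $X=\mathbb R^d$, $a=1$ and $V=-c^\top\theta$.
2. Compute the levels $\ell_j$ of Proposition 3.
3. Construct the cellular bijections onto the sets $X_j$ by Proposition 2.
4. Form the rule $\hat\nu$ in (11).
5. Compute $\hat\psi$, $\hat g$, $\hat\Gamma_\theta(F_\theta)$ and $\hat\Gamma_\theta(h_l)$ by weighted sums, or by automatic differentiation with the nodes held fixed.
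6. Advance (1) with these coefficients.

**Theorem 2.** *Let $0<\varepsilon\le1/2$, and let $\theta\in\Theta$ be any parameter for which $c$, $h$ and $F_\theta$ belong to $L^2(p_\theta)$. Algorithm 1 uses at most $k^C\log^d(1/\varepsilon)$ nodes, and the following hold.*

1. *$|\hat\psi-\psi|\le2\varepsilon$.*
2. *$\dfrac{1-\varepsilon}{1+\varepsilon}\,g\preceq\hat g\preceq\dfrac{1+\varepsilon}{1-\varepsilon}\,g$.*
3. *For $F=F_\theta$ and $F=h_l$, with $\|v\|_g^2=v^\top gv$,*
$$\|\hat\Gamma_\theta(F)-\Gamma_\theta(F)\|_g\le2\varepsilon\operatorname{res}_\theta(F).$$
4. *If $\mathbb E_\theta\exp(K|v^\top(c-\eta)|)\le2$, then $\hat\nu(e^{v^\top c})$ approximates $e^{\psi(\theta+v)}$ with relative error at most $2\varepsilon$.*

*Proof.* Part 1 follows from (9) with $q=1$. Part 2 follows from (9) applied to squares, because
$$v^\top\hat gv=\frac{\min_t\hat\nu((v^\top c-t)^2)}{\hat\nu(1)},$$
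and the same formula holds for $g$ and $\nu$.

For part 3, let $F_1$ and $\hat F_1$ be the orthogonal projections of $F$ onto the span of $1,c_1,\dots,c_m$ in $L^2(\nu)$ and $L^2(\hat\nu)$. Put $u=\hat F_1-F_1$ and $r=F-F_1$. Then $\nu(ur)=0$ and $\hat\nu(u^2)=\hat\nu(ur)$. By (9),
$$(1-\varepsilon)\,\nu(u^2)\le\hat\nu(ur)\le\varepsilon\,\nu(|ur|)\le\varepsilon\,\nu(u^2)^{1/2}\nu(r^2)^{1/2}.$$
The claim follows from $\mathbb E_\theta[r^2]=\operatorname{res}_\theta(F)^2$ and $\|\hat\Gamma_\theta(F)-\Gamma_\theta(F)\|_g^2=\operatorname{Var}_\theta(u)\le\mathbb E_\theta[u^2]$.

Part 4 is (10) with $q=v^\top(c-\eta)$, since $\mathbb E_\theta[e^q]\ge1$ by Jensen's inequality. ∎

No condition number of $g$ appears in these bounds. By orthogonality, part 3 also gives
$$\operatorname{Var}_\theta\big(F-c^\top\hat\Gamma_\theta(F)\big)\le(1+4\varepsilon^2)\operatorname{res}_\theta(F)^2.$$
Thus a number of nodes that depends only on $d$ and $k$ keeps the local residual within one percent of its least possible value.

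## IV. Examples

The following examples are analytical. We report no simulations.

### A. Polynomial filtering models

Consider the three models of [4], with all nonconstant monomials of degree at most four as statistics. For the cubic sensor and the modified Van der Pol oscillator, $F_\theta$ has degree at most six, so $k=12$ is admissible. For the epidemic model, its degree is at most ten, so $k=20$ is admissible.

All moments exist when the quartic part of $c^\top\theta$ is negative definite. On this whole set, Theorem 2 applies with $O(\log(1/\varepsilon))$ nodes for the first model and $O(\log^2(1/\varepsilon))$ nodes for the other two. The first case includes every density in Proposition 1.

### B. A singular posterior

Let $X=(0,1)^2$, $a=1$ and $V=\lambda x_1^2x_2^2$. This is the posterior under a uniform prior when the product $x_1x_2$ is measured to be zero in Gaussian noise. Here
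$$\nu(X)=\int_0^1e^{-\lambda t^2}\log(1/t)\,dt\sim\frac{\sqrt\pi}4\,\lambda^{-1/2}\log\lambda,$$
and there is no isolated mode.

Suppose that $T=\frac12\log(\lambda/R)\ge1$. Up to a null set, the map $x_j=e^{s_j}$ parametrizes $\{V<R\}$ by the two towers
$$\{-T<s_1<0,\ s_2<-T-s_1\},\qquad\{s_1<-T,\ s_2<0\}.$$
On the first tower, the inner integral does not depend on $s_1$. The mass is therefore spread evenly over a number of dyadic scales that grows like $\log\lambda$. The parameter $\lambda$ only moves the walls, and the graded rule has $O(\log n)$ panels on an interval of any length.

More generally, for a polynomial observation map in Gaussian noise and a semialgebraic prior density, the complexity does not depend on the data, the sample size or the noise level. The bounds of Theorem 1 are uniform in all three.

## V. Conclusions

In fixed dimension, densities $ae^{-V}$ with semialgebraic data admit computable positive quadrature rules with $k^C\log^d(1/\varepsilon)$ nodes, uniformly in their coefficients. The order in $\varepsilon$ is optimal among rules that tolerate small exponential tilts. For polynomial projection filters, these rules control the Fisher matrix in every direction and bound the quadrature error by a prescribed fraction of the projection residual, wherever the required moments exist.

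We have not estimated the exponent $C(d)$, and we make no claim about practical speed. The operation count assumes exact real arithmetic. Theorem 2 concerns the coefficients of the filter equation. It does not assert that the solution stays in $\Theta$, or that it is close to the optimal filter.
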